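\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{One Random Block Is Enough: Tight Split Floors and\\ Closed-Form Sparse plus Low-Rank Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separating a matrix into a low-rank part and outliers is hard in the worst case, so fast methods usually assume a model of the data or come with no guarantee. The recent D-SLR method searches with one fixed basis and certifies its answer by splitting the rows into blocks, but the gap between answer and certificate has only been measured empirically. We prove that a random partition controls this gap on every matrix. The reason is a general law. The singular values of a uniformly random submatrix determine, up to absolute constants, how well the whole matrix can be decomposed into low-rank, row-sparse, column-sparse and entrywise sparse parts, with prices set by the sampling rates. A decomposition that attains the bound is an explicit function of the sampled rows and columns. No incoherence, bounded entries or condition number is involved. For D-SLR on an $n\times m$ matrix, the SVD of about $m$ random rows gives one basis that serves all budgets at once. With high probability it comes within $1+\varepsilon$ of the split floor, using $O(1/\varepsilon)$ times the parameters plus a number of ranks that does not depend on the matrix. The same law gives a closed-form method and a certificate for entrywise outliers.
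\end{abstract}

\section{Introduction}
A low-rank fit to a matrix $W$ can be ruined by a small part of the data. The usual repair is to store that part exactly and fit the rest, which means solving
\begin{equation}\label{eq:problem}
  \min_{L,S}\ \|W-L-S\|_F^2 \qquad \text{s.t.}\quad \rank(L)\le r,\quad S \text{ is sparse.}
\end{equation}
Here $S$ may be confined to a few rows, a few columns or a few entries. Already for rows, no finite approximation ratio is possible at fixed rank and sparsity under the Small Set Expansion hypothesis \cite{hm,bk}.

Szolnoky \cite{dslr} proposed a very cheap method for the row-sparse case, called D-SLR. It rests on two shortcuts. The search scores all ranks and row counts against a single basis. The certificate, called the split floor, cuts the rows into blocks and adds up spectral lower bounds for the blocks. Both are valid for any matrix, and they were close in the experiments of \cite{dslr}. That paper proves no bound on their distance, chooses the partition by a heuristic, and leaves entrywise outliers aside.

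There is reason to doubt both shortcuts. The best subspace changes with the budget, and blocks that are each allowed their own basis could overfit. We show that the two concerns cancel. If a random block has a good low-rank fit, then that fit extends to most of the matrix. We make three contributions.

\begin{enumerate}
\item \textbf{The spectrum of a random submatrix is a robust decomposition.} Let $A$ keep each row of $W$ with probability $p=1/t$ and each column with probability $q=1/t'$. For every $W$ and every $\mu>0$,
\begin{equation}\label{eq:law}
  \Ex\sum_i\min\{\sigma_i(A)^2,\mu\}\ \asymp\ \inf\Bigl[\mu\,(r+pk+qk'+pqs)+pq\,\|W-L-S\|_F^2\Bigr],
\end{equation}
where $L$ has rank $r$, $S$ is supported on $k$ rows, $k'$ columns and $s$ further entries, and the two sides differ by a factor of at most $31$ (Theorem~\ref{thm:main}). The left side needs one small SVD, and the right side is a combinatorial optimum over all of $W$.

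\item \textbf{One basis and one partition serve every D-SLR budget.} We take the basis from one block of a random partition into roughly square blocks. With high probability, at all budgets simultaneously, the search comes within $1+\varepsilon$ of that partition's split floor. The overhead is a factor $O(1/\varepsilon)$ in parameters, plus a number of ranks that depends only on $\varepsilon$ and the failure probability (Theorem~\ref{thm:dslr}).

\item \textbf{Entrywise outliers in closed form.} Suppose $W$ is rank $r$ plus $s\ge r$ arbitrary entries plus noise. One ridge formula gives rank $O(r)$ and error $1+\varepsilon$ times the noise energy, while storing $O(s)$ entries and $O(\sqrt{rs})$ rows and columns, in expectation and for fixed $\varepsilon$ (Corollary~\ref{cor:entry}).
\end{enumerate}

In short, the two shortcuts of D-SLR lose only constant factors once their choices are made at random.

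\section{Related work}

\paragraph{Low-rank approximation with outlier rows.}
The closest worst-case guarantees are those of Bhaskara and Kumar \cite{bk}. For a given rank $r$ and row count $k$ they reach $1+\varepsilon$ times the optimal error in two ways. Iterated SVDs multiply both $r$ and $k$ by $\log(\Lambda/\varepsilon)$, where $\Lambda$ is $\|W\|_F^2$ divided by the optimal error. Iterated uniform sampling stores $(1+\gamma)k$ rows and uses rank $O(r\varepsilon^{-6}(\log(n/k)+1/\gamma))$. The second method stores fewer rows than ours, but both have a parameter overhead that grows with the input. Deshpande and Pratap \cite{dp} keep the row count exact and assume that the inliers carry a fixed share of the total error. Table~\ref{tab} summarises the assumption-free methods.

\paragraph{Entrywise outliers.}
Robust PCA \cite{clmw}, uniformly sampled CUR \cite{cd} and robust CUR \cite{chhn} are analysed under incoherence. Without it, column selection methods use rank $O(r\log n)$ and lose a factor polynomial in $r\log n$ in the loss \cite{bkw,swz}. Branch-and-bound gives certificates for small matrices \cite{bcj}. Our guarantee loses no factor of $r$ in the rank, the entries or the error, and pays instead with some stored rows and columns.

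\paragraph{Random submatrices.}
Rudelson and Vershynin \cite{rv} and Tropp \cite{tropp} bound the norm of a random submatrix by the norm, rows, columns and entries of $W$. Chatterjee and Ledoux \cite{cl} show that the spectrum of a random submatrix concentrates, without identifying it. Rank testers \cite{ks,blwz} separate matrices of exact rank $r$ from matrices far from rank $r$. Infima over decompositions also appear in the noncommutative Rosenthal inequalities \cite{jx}, for Schatten norms of independent sums. To our knowledge, no earlier result gives the two-sided estimate \eqref{eq:law}.

\paragraph{Ideas we build on.}
For rows only and zero error, the tightness of the best partition is the matroid union theorem \cite{edmonds}, and Karger \cite{karger} studied its random version. Bounding rigidity by tiling is due to Midrijanis \cite{mid}. The leave-one-out bound for rows in Lemma~\ref{lem:loo} is a ridge form of the uniform sampling lemma of Cohen et al.\ \cite{clmmps,cmm}, itself a relative of the sampling lemma in \cite{gw}. Pairing a forward and a backward martingale to concentrate a leave-one-out bound follows Aden-Ali et al.\ \cite{acsz}. The main new step is the third bound of Lemma~\ref{lem:loo}, which leaves out a row and a column together.

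\begin{table}[t]
\centering\small
\caption{Methods for outlier rows on arbitrary matrices. \textbf{Overhead}: proven factor in parameters at $1+\varepsilon$ times the optimal error. Ours has the additive term given in Theorem~\ref{thm:dslr}.}
\label{tab}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Overhead & Iterative & All budgets & Certificate\\
\midrule
Iterated SVD \cite{bk} & $\log(\Lambda/\varepsilon)$ & yes & no & not given\\
Iterated sampling \cite{bk} & $O(\varepsilon^{-6}\log(2n/k))$ & yes & no & not given\\
D-SLR \cite{dslr} & not bounded & no & yes & gap not bounded\\
\textbf{Random block} & $O(1/\varepsilon)$ & \textbf{no} & \textbf{yes} & \textbf{same overhead}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation}

\paragraph{Notation.}
Let $W\in\mathbb{R}^{n\times m}$ have rows $w_i$. We write $W_I$ for the rows in $I$ and $W_{I,J}$ for the submatrix on rows $I$ and columns $J$. As in \cite{dslr}, $T(X;r)=\sum_{i>r}\sigma_i(X)^2$ is the least squared distance from $X$ to a matrix of rank at most $r$ \cite{ey}. The symbol $\Gamma$ and the constants in $O(\cdot)$ are absolute.

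\paragraph{D-SLR descriptions.}
A D-SLR description $(r,K)$, with $r\le\min\{n,m\}$, stores the $k$ rows in $K$ and fits the other rows $B$ at rank $r$. Its error is $E(r,K)=T(W_B;r)$. Its cost is $C(r,k)=km+r(n-k+m)$ parameters, or $nm$ if $k=n$. The frontier $F(c)$ is the least error at cost at most $c$. For a partition of the rows into blocks $\mathcal P_\alpha$, the split floor is
\begin{equation}\label{eq:split}
  \underline E_{\mathcal P}(r,k)=\min_{\substack{0\le g_\alpha\le|\mathcal P_\alpha|\\ \sum g_\alpha=k}}\ \sum_\alpha\max\bigl\{T(W_{\mathcal P_\alpha};r+g_\alpha),\ T(W_{\mathcal P_\alpha};r)-R(W_{\mathcal P_\alpha};g_\alpha)\bigr\},
\end{equation}
where $R(X;g)$ sums the $g$ largest squared row norms. It satisfies $\underline E_{\mathcal P}(r,|K|)\le E(r,K)$ \cite[Theorem 6]{dslr}.

\paragraph{Extended descriptions.}
An \emph{extended description} consists of a matrix $L$ of rank at most $r$, together with $k$ stored rows, $k'$ stored columns and $s$ stored entries. Its error is the sum of $(W-L)_{ij}^2$ over the positions that are not stored in any of these ways. Given positive integers $t,t'$, its \emph{weight} is
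\begin{equation}\label{eq:weight}
  \omega=tt'r+t'k+tk'+s.
\end{equation}
Let $G(\ell)$ be the infimum of the error over weights at most $\ell$. Let $Q^\star(\mu)$ be the infimum of the score, that is the error plus $\mu\omega$.

\paragraph{Cost.}
The numbers $t,t'$ set the exchange rates between the four resources. The choice $t'=1$ and $t=\lceil(n+m)/m\rceil$ recovers the D-SLR cost. For $k<n$ we have $C(r,k)=k(m-r)+r(n+m)\ge\max\{km,r(n+m)\}$, and $n+m\le tm\le2(n+m)$. Hence
\begin{equation}\label{eq:costs}
  C(r,k)\le m(k+tr)\le3\,C(r,k),
\end{equation}
and the first inequality also holds at $k=n$.

\paragraph{Problem.}
Is there a floor for extended descriptions? Does some partition make it tight on every matrix? And can a matching description be written down without iteration? Sections~\ref{sec:floor}, \ref{sec:tight} and \ref{sec:tile} answer these in order, and Section~\ref{sec:algo} returns to D-SLR. All proofs are in the appendix.

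\section{The floor extends to columns and entries}\label{sec:floor}
Split the rows into $t$ blocks and the columns into $t'$ blocks, where empty blocks are allowed. This cuts $W$ into $tt'$ \emph{tiles}. Let $Z$ be the block-diagonal matrix with these tiles as its blocks, so that its spectrum pools the singular values of all tiles.

How much rank can a description put into the tiles? One rank of $L$ appears in all $tt'$ of them. A stored row meets $t'$ tiles, a stored column meets $t$, and a stored entry meets one. The total is the weight \eqref{eq:weight}.

\begin{lemma}[Tile floor]\label{lem:floor}
For every tiling, every integer $\ell\ge0$ and every $\mu>0$,
\[
  T(Z;\ell)\le G(\ell),\qquad \Psi(\mu):=\sum_i\min\{\sigma_i(Z)^2,\mu\}\le Q^\star(\mu).
\]
If $t'=1$, then also $T(Z;tr+k)\le\underline E_{\mathcal P}(r,k)$.
\end{lemma}

The floor holds however the tiling was chosen. Randomness will affect how tight it is, but never whether it is valid.

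\section{A random partition makes the floor tight}\label{sec:tight}
In a \emph{random tiling}, each row and each column picks its block uniformly and independently. The tile floor lets every tile choose its own low-rank fit, with no agreement between tiles. Our main theorem says that this freedom is worth only a constant factor.

\begin{theorem}[Random tiles are tight]\label{thm:main}
For every matrix $W$ and all $t,t'\ge1$, a random tiling satisfies the following.
\begin{enumerate}
\item For every $\mu>0$, $\ \Ex\Psi(\mu)\le Q^\star(\mu)\le31\,\Ex\Psi(\mu)$.
\item Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every integer $\ell\ge\Gamma(t+t')/(\varepsilon^2\delta)$ satisfies
\[
  T(Z;\ell)\le G(\ell)\qquad\text{and}\qquad G(\Gamma\ell/\varepsilon^3)\le(1+\varepsilon)\,T(Z;\ell).
\]
\end{enumerate}
\end{theorem}

All tiles have the same distribution, so dividing the first item by $tt'$ gives \eqref{eq:law}. The second item says that the tail of one spectrum traces the whole robust frontier, up to a stretch of the budget axis. The lower limit on $\ell$ is mild, because a single rank already weighs $tt'$.

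There is also an exact version. It lists all the ways in which a random submatrix can have low rank.

\begin{corollary}[Rank of a random submatrix]\label{cor:rank}
Let $A$ be one tile of a random tiling, and let $p=1/t$ and $q=1/t'$. With the minimum taken over extended descriptions of error zero,
\[
  \Ex\rank A\ \le\ \min\,(r+pk+qk'+pqs)\ \le\ 21\,\Ex\rank A.
\]
\end{corollary}

The entrywise term cannot be dropped. For the $n\times n$ identity and $p=q$, the expected rank is $p^2n$, while any exact description with $s=0$ has $r+pk+pk'\ge pn$.

\section{One tile gives the decomposition}\label{sec:tile}
To prove Theorem~\ref{thm:main} we must turn a tile with a small spectral tail into a description of all of $W$. We use the tile to predict every entry by ridge regression, and store whatever is predicted badly.

Fix $\mu>0$ and a tile $A=W_{I,J}$. Let $u_i=W_{\{i\},J}$ and $v_j=W_{I,\{j\}}$. For every row $i$ and column $j$ of $W$, define
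\begin{equation}\label{eq:abe}
\begin{aligned}
  a_i&=u_i(A^\top A+\mu)^{-1}u_i^\top, & \widetilde L_{ij}&=u_iA^\top(AA^\top+\mu)^{-1}v_j,\\
  b_j&=v_j^\top(AA^\top+\mu)^{-1}v_j, & e_{ij}&=(W_{ij}-\widetilde L_{ij})/\sqrt\mu.
\end{aligned}
\end{equation}
The numbers $a_i$ and $b_j$ measure how unusual a row or column looks to the tile, and $e_{ij}$ is the scaled prediction error. We compare them with the effective rank of the tile,
\[
  d=\sum_i\frac{\sigma_i(A)^2}{\sigma_i(A)^2+\mu}.
\]
Outliers make these numbers unbounded, so we sum bounded versions of them,
\[
  H=\sum_i\frac{a_i}{1+a_i},\qquad H'=\sum_j\frac{b_j}{1+b_j},\qquad
  H''=\sum_{i,j}\frac{e_{ij}^2}{(1+a_i)\bigl((1+a_i)(1+b_j)+e_{ij}^2\bigr)}.
\]

\begin{lemma}[Leave-out bounds]\label{lem:loo}
For one tile of a random tiling, $\Ex H\le t\,\Ex d$, $\ \Ex H'\le t'\,\Ex d$ and $\Ex H''\le tt'\,\Ex d$.
\end{lemma}

Why is the third bound linear in $d$? A plain count would give $d^2$. In a generic $d\times d$ tile with huge entries, every entry is mispredicted once its row and column are left out. The summand of $H''$ avoids this loss because it is exactly the rise in the leverage of row $i$ when column $j$ joins the tile. Leverages add up to $d$, so these rises add up to the rise in $d$, which is at most the leverage of the column.

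Now fix a threshold $\eta\in(0,1]$. The \emph{one-tile description} stores the rows with $a_i>\eta$, the columns with $b_j>\eta$, and the remaining entries with $e_{ij}^2>\eta$. On the unstored rows and columns, its matrix $L$ is the truncated SVD of the restriction of $\widetilde L$, at rank $\lfloor(1+\eta)d/\eta\rfloor+\lfloor H/(\eta t)\rfloor$. Elsewhere $L$ is zero.

\begin{proposition}[The one-tile description]\label{prop:tile}
Let $\bar D=tt'\,\Ex d$. The one-tile description has
\[
  \Ex[\mathrm{error}]\le(1+\eta)^6\mu\bar D,\qquad
  \Ex\,\omega\le\frac{4+3\eta+(1+\eta)^4}{\eta}\,\bar D\le\frac{23}{\eta}\,\bar D.
\]
\end{proposition}

Since $\mu\bar D\le\Ex\Psi(\mu)$, the description is charged directly to the floor. Choosing $t$ and $t'$ to balance rank against entries gives a guarantee for the entrywise form of \eqref{eq:problem}.

\begin{corollary}[Entrywise outliers]\label{cor:entry}
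Suppose $\|W-L_0-S_0\|_F^2\le E_0$, where $E_0>0$, $\rank L_0\le r$, and $S_0$ has at most $s$ non-zero entries, with $s\ge r\ge1$. For $\varepsilon\in(0,1]$ take $t=t'=\lceil\sqrt{s/r}\rceil$, $\mu=\varepsilon E_0/s$ and $\eta=\varepsilon$. In expectation, the one-tile description has error $(1+O(\varepsilon))E_0$ and rank $O(r/\varepsilon^2)$, and it stores $O(s/\varepsilon^2)$ entries and $O(\sqrt{rs}/\varepsilon^2)$ rows and columns.
\end{corollary}

Nothing is assumed about $L_0$, or about the positions and sizes of the entries of $S_0$. The matrix $L$ and the choice of stored rows and columns depend only on the rows $I$ and the columns $J$. In expectation these hold at most a $2\sqrt{r/s}$ share of $W$.

\section{The random-block algorithm for D-SLR}\label{sec:algo}
For rows alone we can ask for more. Can the same block serve every budget, with high probability? It can, with two changes to the algorithm of \cite{dslr}. The basis comes from a random block, and the sweep fades directions out gradually instead of cutting them off.

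\textbf{Step 1. Partition and basis.} Assign each row independently and uniformly to one of $t=\lceil(n+m)/m\rceil$ blocks. Compute the SVD of the first block, which has fewer than $m$ rows in expectation. Let $\hat v_1,\dots,\hat v_m$ be a full set of right singular vectors, with singular values $\hat\sigma_j$.

\textbf{Step 2. Sweep.} For each $r$ from $0$ to the rank of the block, choose $\mu_r$ so that $\sum_j\hat\sigma_j^2/(\hat\sigma_j^2+\mu_r)=r$, and set
\[
  \rho_i(r)=\sum_j\frac{\mu_r}{\hat\sigma_j^2+\mu_r}\,(w_i\hat v_j)^2.
\]
The two extreme ranks use the limits $\mu_r\to\infty$ and $\mu_r\to0$. The shape $(r,k)$ stores the $k$ rows with the largest $\rho_i(r)$. Its surrogate error $\hat E(r,k)$ is the sum of the other $\rho_i(r)$.

\textbf{Step 3. Pick.} Within a budget $c$, take the shape with the least surrogate error. Call that error $\hat F(c)$.

\textbf{Step 4. Final fit and certificate.} Fit the unstored rows with one truncated SVD. If a certificate is wanted, compute $\underline F(c)=\min\{\underline E_{\mathcal P}(r,k):C(r,k)\le c\}$ from the partition of Step 1.

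The solution takes two SVDs, one of them on a single block. The sweep takes two matrix products, and one scalar equation and one sort per rank.

\begin{theorem}[One block serves every budget]\label{thm:dslr}
The returned error is always at most $\hat F(c)$, and $\underline F(c)\le F(c)\le\hat F(c)$. Let $\varepsilon,\delta\in(0,1)$ and $\nu=\varepsilon^{-2}\log(5/(\varepsilon\delta))$. For every matrix $W$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dslr}
  \hat F\Bigl(\frac{\Gamma}{\varepsilon}\bigl(c+(n+m)\nu\bigr)\Bigr)\le(1+\varepsilon)\,\underline F(c)\qquad\text{for all }c\ge0.
\end{equation}
\end{theorem}

Because $F$ lies between the two curves, \eqref{eq:dslr} shows both that the search is near-optimal and that the split floor is near-tight. The algorithm uses neither $\varepsilon$ nor $\delta$. The additive term is the price of $\nu$ ranks, whatever the size of $W$. The theorem also supports the empirical choice in \cite{dslr} of blocks with about $m$ rows. That is the block size at which the weight \eqref{eq:weight} matches the parameter count.

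\section{Conclusion}
A random submatrix is close to low rank exactly when the whole matrix is close to low rank apart from a few rows, columns and entries, with constant factors lost in each direction. This makes the split floor tight on every matrix, lets one random block serve the whole D-SLR frontier, and carries both the certificate and the closed form over to entrywise outliers.

The results are theoretical, and we report no experiments. We do not claim that the constants or the powers of $\varepsilon$ are optimal. For entrywise outliers the weight charges rows and columns less than their parameter count, so Corollary~\ref{cor:entry} is informative only when $\sqrt{rs}$ is small compared with $n$ and $m$.

\appendix

\section{Proof of Lemma~\ref{lem:floor}}
Take an extended description, and let $\hat W$ equal $W$ on the stored positions and $L$ elsewhere. Suppose tile $(\alpha,\beta)$ meets $k_\alpha$ stored rows, $k'_\beta$ stored columns and $s_{\alpha\beta}$ stored entries. That tile of $\hat W$ has rank at most $r+k_\alpha+k'_\beta+s_{\alpha\beta}$, and these bounds sum to $\omega$. So the block-diagonal matrix of the tiles of $\hat W$ has rank at most $\omega$. Its squared distance to $Z$ is the error of the description, which is therefore at least $T(Z;\omega)$.

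This proves the first claim. The second follows because $\Psi(\mu)=\min_\ell\,[T(Z;\ell)+\mu\ell]$. For the third, $\sum_\alpha T(W_{\mathcal P_\alpha};r+g_\alpha)$ omits at most $tr+k$ squared singular values of $Z$, so it is at least $T(Z;tr+k)$.

\section{Proof of Lemma~\ref{lem:loo}}\label{app:loo}
Dividing $W$ by $\sqrt\mu$, we may assume $\mu=1$. We regard all quantities as functions of the sets $(I,J)$, and write $I+i$ and $I-i$ for $I\cup\{i\}$ and $I\setminus\{i\}$. Let $h_i=a_i/(1+a_i)$, and let $\Delta_{ij}$ be the summand of $H''$.

\paragraph{Adding a column or a row.}
Fix $i$ and $j\notin J$, and write $u,v,a,b,e$ for $u_i,v_j,a_i,b_j,e_{ij}$. Adding $j$ to $J$ replaces $A$ by $[A\ \,v]$ and $u$ by $[u\ \,W_{ij}]$. We claim that the new values are
\begin{equation}\label{eq:addcol}
  a'=a+\frac{e^2}{1+b},\qquad b'=\frac{b}{1+b},\qquad e'=\frac{e}{1+b}.
\end{equation}
The new regularised Gram matrix is
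\[
  \begin{pmatrix}A^\top A+1&A^\top v\\ v^\top A&v^\top v+1\end{pmatrix}.
\]
The Schur complement of its first block is $1+v^\top v-v^\top A(A^\top A+1)^{-1}A^\top v=1+b$. Block inversion gives $a'=a+(W_{ij}-u(A^\top A+1)^{-1}A^\top v)^2/(1+b)$, which is the first formula. By Sherman--Morrison,
\[
  (AA^\top+vv^\top+1)^{-1}v=\frac{(AA^\top+1)^{-1}v}{1+b}.
\]
This gives $b'$. It also gives $e'=W_{ij}-(\widetilde L_{ij}+W_{ij}b)/(1+b)=e/(1+b)$.

By transposition, adding $i\notin I$ to $I$ gives
\begin{equation}\label{eq:addrow}
  a'=\frac{a}{1+a},\qquad b'=b+\frac{e^2}{1+a},\qquad e'=\frac{e}{1+a}.
\end{equation}
Formula \eqref{eq:addcol} holds whether or not $i\in I$, and \eqref{eq:addrow} holds whether or not $j\in J$.

\paragraph{Leverages.}
Taking a trace and using \eqref{eq:addrow},
\begin{equation}\label{eq:trace}
  d(I,J)=\sum_{i\in I}a_i(I,J)=\sum_{i\in I}h_i(I-i,J).
\end{equation}
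Enlarging $I$ increases $A^\top A$ in the semidefinite order. So it can only increase $d$ and can only decrease each $a_i$. With \eqref{eq:trace} this gives
\begin{equation}\label{eq:self}
  0\le d(I,J)-d(I-i,J)\le a_i(I,J)\le1\qquad(i\in I).
\end{equation}
The same statements hold for columns, with $b_j$ in place of $a_i$.

\paragraph{Rows and columns.}
The pair $(I-i,J)$ is independent of the event $i\in I$, which has probability $1/t$. So \eqref{eq:trace} gives
\[
  t\,\Ex d=\sum_i\Ex\,h_i(I-i,J)\ge\sum_i\Ex\,h_i(I,J)=\Ex H.
\]
The bound on $H'$ is symmetric.

\paragraph{Entries.}
We first show that
\begin{equation}\label{eq:mono}
  \Delta_{ij}(I,J)\le\Delta_{ij}(I-i,J-j).
\end{equation}
Write $\Delta$ and $\Delta'$ for the values before and after one update. Under \eqref{eq:addrow},
\[
  \Delta=\frac{e^2}{(1+a)^2(1+b')}=\frac{e'^2}{1+b'}\ge\Delta'.
\]
Under \eqref{eq:addcol} we have $a'\ge a$, and so
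\[
  \Delta=\frac{e^2}{(1+a)(1+b)(1+a')}\ge\frac{e'^2}{(1+a')^2}\ge\Delta'.
\]
At most one update of each kind leads from $(I-i,J-j)$ to $(I,J)$. This proves \eqref{eq:mono}.

Next, under \eqref{eq:addcol} we have the identity $\Delta=\frac1{1+a}-\frac1{1+a'}$. For $j\in J$ it reads
\[
  \Delta_{ij}(I-i,J-j)=h_i(I-i,J)-h_i(I-i,J-j).
\]
Sum over $i\in I$ with \eqref{eq:trace}, and then over $j\in J$ with the column forms of \eqref{eq:self} and \eqref{eq:trace}:
\[
  \sum_{j\in J}\sum_{i\in I}\Delta_{ij}(I-i,J-j)=\sum_{j\in J}\bigl[d(I,J)-d(I,J-j)\bigr]\le\sum_{j\in J}b_j(I,J)=d(I,J).
\]
The pair $(I-i,J-j)$ is independent of the event $\{i\in I,\,j\in J\}$, which has probability $1/(tt')$. Taking expectations gives $\sum_{i,j}\Ex\Delta_{ij}(I-i,J-j)\le tt'\,\Ex d$. Now \eqref{eq:mono} finishes the proof.

\section{Proof of Proposition~\ref{prop:tile}}
Again assume $\mu=1$. By Lemma~\ref{lem:loo}, each of $tt'd$, $t'H$, $tH'$ and $H''$ has mean at most $\bar D$.

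\paragraph{Weight.}
A stored row contributes more than $\eta/(1+\eta)$ to $H$, and a stored column does the same to $H'$. If $a_i,b_j\le\eta$, then
\begin{equation}\label{eq:delta}
  \Delta_{ij}\ge\frac{e_{ij}^2}{(1+\eta)\bigl((1+\eta)^2+e_{ij}^2\bigr)}\ge\frac{\min\{e_{ij}^2,\eta\}}{(1+\eta)^4},
\end{equation}
because the middle expression increases with $e_{ij}^2$ and $(1+\eta)^2+\eta\le(1+\eta)^3$. Hence
\begin{equation}\label{eq:counts}
  k\le\frac{1+\eta}{\eta}H,\qquad k'\le\frac{1+\eta}{\eta}H',\qquad s\le\frac{(1+\eta)^4}{\eta}H''.
\end{equation}
By construction $tt'r\le((1+\eta)tt'd+t'H)/\eta$. Adding the four terms of \eqref{eq:weight} and taking expectations gives the weight bound.

\paragraph{Error.}
Let $U$ have rows $u_i(A^\top A+1)^{-1/2}$ for the unstored $i$. Let $V$ have columns $(AA^\top+1)^{-1/2}v_j$ for the unstored $j$. The restriction of $\widetilde L$ is $UA^\top V$. The rows of $U$ have squared norms $a_i\le(1+\eta)h_i$, so $\|U\|_F^2\le(1+\eta)H$. Likewise $\|V\|_F^2\le(1+\eta)H'$.

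Split the SVD of $A$ as $A_1+A_0$, where $A_1$ holds the squared singular values above $\eta$. Then $\rank A_1\le\lfloor(1+\eta)d/\eta\rfloor$. The matrix $X=UA_0^\top V$ has nuclear norm
\[
  \|X\|_*\le\|U\|_F\,\|A_0\|\,\|V\|_F\le(1+\eta)\sqrt{\eta HH'}.
\]
For any integer $g\ge0$ we have $T(X;g)\le\sigma_{g+1}(X)\|X\|_*\le\|X\|_*^2/(g+1)$. Take $g=\lfloor H/(\eta t)\rfloor$. The rank allowed for $L$ is at least $\rank A_1+g$, so on the unstored rows and columns
\[
  \|\widetilde L-L\|_F^2\le T(X;g)\le\eta^2(1+\eta)^2\,tH'.
\]
By \eqref{eq:delta}, the squared error of $\widetilde L$ on the unstored positions is at most $(1+\eta)^4H''$. Using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, the error of the description is at most
\[
  (1+\eta)^5H''+\eta(1+\eta)^3\,tH'.
\]
Its mean is at most $(1+\eta)^6\bar D$.

\section{Proof of Theorem~\ref{thm:main}}
Let $D(\mu)$ be the sum of the effective ranks of all tiles, so that $\Ex D(\mu)=\bar D(\mu)$. Since $\mu x/(x+\mu)\le\min\{x,\mu\}$,
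\begin{equation}\label{eq:D}
  \mu D(\mu)\le\Psi(\mu)\le T(Z;\ell)+\mu\ell\qquad\text{for every }\ell.
\end{equation}

\paragraph{Item 1.}
The lower bound is Lemma~\ref{lem:floor}. For the upper bound, apply Proposition~\ref{prop:tile} with $\eta=1/3$. The expected score is at most $(5.7+24.5)\mu\bar D\le31\,\Ex\Psi(\mu)$.

\paragraph{Item 2.}
The first inequality is Lemma~\ref{lem:floor}. For the second we may assume $W\ne0$, so that $\bar D(\mu)$ is continuous and strictly decreasing to zero.

Let $D_i$ be the value of $D$ with row $i$ deleted from $W$. It does not depend on the block chosen by row $i$. That row meets $t'$ tiles, so \eqref{eq:self} and \eqref{eq:trace} give $0\le D-D_i\le t'$ and $\sum_i(D-D_i)\le D$. Thus $\sum_i(D-D_i)^2\le t'D$. The corresponding sum over columns is at most $tD$. The Efron--Stein inequality gives
\[
  \operatorname{Var}D(\mu)\le(t+t')\,\bar D(\mu).
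\]
Put $D_*=8(t+t')/(\varepsilon^3\delta)$. For each integer $j\ge0$ for which it exists, let $\mu_j$ solve $\bar D(\mu_j)=(1+\varepsilon)^jD_*$. By Chebyshev's inequality, the probability that $D(\mu_j)<\bar D(\mu_j)/(1+\varepsilon)$ for some $j$ is at most
\[
  \sum_{j\ge0}\frac{(t+t')(1+\varepsilon)^2}{\varepsilon^2(1+\varepsilon)^jD_*}=\frac{(t+t')(1+\varepsilon)^3}{\varepsilon^3D_*}\le\delta.
\]
Fix a tiling outside this event. If $\bar D(\mu)\ge D_*$, compare $\mu$ with the smallest $\mu_j\ge\mu$ and use that $D$ is non-increasing. This shows
\[
  \bar D(\mu)\le\max\{D_*,\,(1+\varepsilon)^2D(\mu)\}\qquad\text{for all }\mu>0.
\]

Let $\ell\ge\varepsilon D_*$, let $\tau>T(Z;\ell)$, and put $\mu=\varepsilon\tau/\ell$. By \eqref{eq:D}, $\bar D(\mu)\le(1+\varepsilon)^3\ell/\varepsilon$. Apply Proposition~\ref{prop:tile} to a fresh random tile, with this $\mu$ and $\eta=\varepsilon$. The expected error is at most $M_1=(1+\varepsilon)^9\tau$, and the expected weight is at most $M_2=184\,\ell/\varepsilon^2$. So some outcome has
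\[
  \mathrm{error}/M_1+\varepsilon\omega/M_2\le1+\varepsilon.
\]
This outcome shows that $G(368\,\ell/\varepsilon^3)\le(1+\varepsilon)^{10}\tau$. Let $\tau$ decrease to $T(Z;\ell)$, and replace $\varepsilon$ by $\varepsilon/20$.

\section{Proofs of Corollaries~\ref{cor:rank} and~\ref{cor:entry}}

\paragraph{Corollary~\ref{cor:rank}.}
A description of error zero has $\omega\ge\rank Z$ by Lemma~\ref{lem:floor}, and $\Ex\rank Z=tt'\,\Ex\rank A$. This is the lower bound.

As $\mu\to0$, the matrix $\widetilde L$ tends to the matrix $L^0$ with entries $u_iA^+v_j$, whose rank is at most $\rank A$. There are finitely many possible tiles. So one small $\mu$ makes $e_{ij}^2>1$ for every tile and every position where $W_{ij}\ne L^0_{ij}$. Store what the one-tile description stores at $\eta=1$, and use $L^0$ as the low-rank part. The error is zero. By \eqref{eq:counts} and Lemma~\ref{lem:loo},
\[
  \Ex[pk+qk'+pqs]\le(2+2+16)\,\Ex d\le20\,\Ex\rank A.
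\]
Adding $\Ex\rank L^0\le\Ex\rank A$ and taking the best outcome gives the upper bound.

\paragraph{Corollary~\ref{cor:entry}.}
Since $s/r\le t^2\le4s/r$, the pair $(L_0,S_0)$ gives a description of weight at most $5s$ and error at most $E_0$. By Lemma~\ref{lem:floor} and \eqref{eq:D}, $\bar D\le5s+E_0/\mu=(1+5\varepsilon)s/\varepsilon$. Proposition~\ref{prop:tile} gives expected error at most $(1+\varepsilon)^6(1+5\varepsilon)E_0$ and expected weight $O(s/\varepsilon^2)$. A description of weight $\omega$ has rank at most $\omega/t^2\le\omega r/s$. It stores at most $\omega/t\le\omega\sqrt{r/s}$ rows and columns, and at most $\omega$ entries.

\section{Proof of Theorem~\ref{thm:dslr}}
Here $t'=1$. The set $I$ is the first block, $J$ holds all columns, and we drop $J$ from the notation. Thus $a_i=w_i(W_I^\top W_I+\mu)^{-1}w_i^\top$. The functions $d(\mu)$, $H(\mu)$ and $D(\mu)$ are non-increasing in $\mu$.

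\paragraph{The surrogate is an upper bound.}
Let $B$ be the unstored rows of the shape $(r,k)$, and let $\pi_j=\hat\sigma_j^2/(\hat\sigma_j^2+\mu_r)$. Then
\[
  \hat E(r,k)=\sum_j(1-\pi_j)\|W_B\hat v_j\|^2,\qquad 0\le\pi_j\le1,\qquad\sum_j\pi_j=r.
\]
This is at least the sum of all but the $r$ largest values $\|W_B\hat v_j\|^2$. That sum is the error of projecting $W_B$ onto $r$ of the basis vectors, so it is at least $T(W_B;r)$. With the validity of the split floor, this proves the first sentence of the theorem.

\paragraph{Each $\mu$ gives a good shape.}
For $\mu>0$ let $r=\lceil d(\mu)\rceil$ and $k=\lceil H(\mu)\rceil$. Then $\mu_r\le\mu$, or else the block is zero, and in both cases $\rho_i(r)\le\mu a_i$. The numbers $h_i=a_i/(1+a_i)$ lie in $[0,1]$ and sum to at most $k$. So the $k$ largest $\rho_i(r)$ sum to at least $\sum_ih_i\rho_i(r)$, and
\begin{equation}\label{eq:shape}
  \hat E\bigl(\lceil d(\mu)\rceil,\lceil H(\mu)\rceil\bigr)\le\sum_i(1-h_i)\mu a_i=\mu H(\mu).
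\end{equation}

\paragraph{Reductions.}
It suffices to prove \eqref{eq:dslr} with $1+O(\varepsilon)$ in place of $1+\varepsilon$, for $\varepsilon$ below a small absolute constant. Rescaling $\varepsilon$ then only changes $\Gamma$. The shape $(0,n)$ has surrogate error zero and cost $nm$. So we may assume that $W\ne0$, $c<nm$ and $n\ge2t\nu$. By the Chernoff bound,
\begin{equation}\label{eq:size}
  |I|\ge(1-\varepsilon)n/t
\end{equation}
fails with probability at most $e^{-\varepsilon^2n/(2t)}\le e^{-\varepsilon^2\nu}\le\delta/5$.

\paragraph{Concentration of $H$ at a fixed $\mu$.}
Let $X_j\in[0,1]$ be finitely many adapted random variables with conditional means $m_j$, and let $\theta$ be real. Convexity gives $e^{\theta x}\le1+(e^\theta-1)x$ on $[0,1]$. Hence $\exp(\theta\sum X_j-(e^\theta-1)\sum m_j)$ has mean at most one. So for $\gamma>0$, with probability at least $1-e^{-\gamma}$,
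\begin{equation}\label{eq:mart}
  \theta\sum X_j\le(e^\theta-1)\sum m_j+\gamma.
\end{equation}

Condition on a size $|I|=N$ that satisfies \eqref{eq:size}. We may then generate $I$ from a uniformly random ordering $i_1,\dots,i_n$ of the rows, with $I_j=\{i_1,\dots,i_j\}$ and $I=I_N$. Let $g=\lceil\varepsilon N\rceil$. For $N-g<j\le N$ define
\[
  X_j=h_{i_j}(I_{j-1})=a_{i_j}(I_j),
\]
where the equality is \eqref{eq:addrow}. Let $H_{\rm out}=\sum_{i\notin I}h_i(I)$.

Reveal the ordering from the front. Then $i_j$ is uniform outside $I_{j-1}$, and the conditional mean of $X_j$ is
\[
  \frac1{n-j+1}\sum_{i\notin I_{j-1}}h_i(I_{j-1})\ge\frac{H_{\rm out}}{n-N+g}.
\]
Now reveal it from the back. Given $i_{j+1},\dots,i_n$, the set $I_j$ is known and $i_j$ is uniform in it. By \eqref{eq:trace} the conditional mean of $X_j$ is
\[
  \frac{d(I_j)}{j}\le\frac{d(I)}{N-g+1}.
\]
Apply \eqref{eq:mart} forwards with $\theta=-\varepsilon$ and backwards with $\theta=\varepsilon$, and add the two inequalities. The sums of the $X_j$ cancel. With probability at least $1-2e^{-\gamma}$,
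\[
  \frac{gH_{\rm out}}{n-N+g}\le e^\varepsilon\frac{g\,d}{N-g+1}+\frac{2\gamma}{1-e^{-\varepsilon}}.
\]
The rows in $I$ contribute at most $\sum_{i\in I}a_i=d$ to $H$. Also $g\ge\varepsilon N$, $\ N-g+1\ge(1-\varepsilon)N$, $\ 1-e^{-\varepsilon}\ge\varepsilon/2$ and $n\ge1/\varepsilon$. With \eqref{eq:size}, we obtain
\begin{equation}\label{eq:Hconc}
  H\le e^\varepsilon\frac{n+1}{N-g+1}\,d+\frac{4\gamma n}{\varepsilon^2N}\le t\bigl((1+O(\varepsilon))\,d+O(\gamma/\varepsilon^2)\bigr).
\end{equation}

\paragraph{Concentration of $d$ and $D$ at a fixed $\mu$.}
We use the following inequality of \cite{blm}. Let $Y\ge0$ be a function of independent variables. Suppose there are functions $Y_i$, not depending on the $i$th variable, with $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. Then for $x>0$,
\[
  \Pr[Y\ge\Ex Y+x]\le\exp\Bigl(-\frac{x^2}{2\Ex Y+2x/3}\Bigr),\qquad
  \Pr[Y\le\Ex Y-x]\le\exp\Bigl(-\frac{x^2}{2\Ex Y}\Bigr).
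\]
By \eqref{eq:trace} and \eqref{eq:self}, both $d$ and $D$ satisfy the hypotheses, with $Y_i$ obtained by deleting row $i$. Write $\bar d=\Ex d$, so that $\Ex D=t\bar d$. Each of the bounds
\begin{equation}\label{eq:dconc}
  d\le(1+\varepsilon)\bar d+2\gamma/\varepsilon,\qquad D\ge(1-\varepsilon)t\bar d-2\gamma/\varepsilon
\end{equation}
then holds with probability at least $1-e^{-\gamma}$.

\paragraph{All $\mu$ at once.}
There are finitely many partitions. So we can fix $\zeta>0$ such that every positive value of $T(Z;\ell)$ or $\hat E(r,k)$ exceeds $2\zeta$, for every partition. Put $\mu_{\min}=\varepsilon\zeta/(3n+t\nu)$ and $M=\lceil\bar d(\mu_{\min})/\nu\rceil$. Define a grid by
\[
  \lambda_0=\infty,\qquad\bar d(\lambda_j)=j\nu\quad(1\le j<M),\qquad\lambda_M=\mu_{\min}.
\]
For $1\le j\le M$, apply \eqref{eq:Hconc} and \eqref{eq:dconc} at $\mu=\lambda_j$ with $\gamma_j=\varepsilon^2\nu(1+\varepsilon j)$. Since $\varepsilon^2\nu\ge1$,
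\[
  \sum_{j\ge1}e^{-\gamma_j}\le\frac{\varepsilon\delta}{5}\sum_{j\ge1}e^{-\varepsilon j}\le\frac\delta5.
\]
Each grid point has four failure events, and \eqref{eq:size} adds one more. So everything holds with probability at least $1-\delta$.

Suppose it does, and let $\lambda_j\le\mu<\lambda_{j-1}$. We have $\bar d(\lambda_j)\le j\nu$ and $\gamma_j/\varepsilon^2=\nu+\varepsilon j\nu$. By monotonicity in $\mu$,
\begin{align*}
  \max\{t\,d(\mu),H(\mu)\}&\le(1+O(\varepsilon))\,tj\nu+O(t\nu),\\
  D(\mu)\ge D(\lambda_{j-1})&\ge(1-O(\varepsilon))\,tj\nu-O(t\nu),
\end{align*}
where the second line is trivial for $j=1$. Therefore
\begin{equation}\label{eq:uniform}
  \max\{t\,d(\mu),H(\mu)\}\le(1+O(\varepsilon))\,D(\mu)+O(t\nu)\qquad\text{for all }\mu\ge\mu_{\min}.
\end{equation}

\paragraph{Choosing $\mu$ for a budget.}
Let $c<nm$ and $\ell=\lfloor3c/m\rfloor$. By \eqref{eq:costs}, every shape of cost at most $c$ has $k+tr\le\ell$. Lemma~\ref{lem:floor} then gives $T(Z;\ell)\le\underline F(c)$. Put
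\[
  \tau=\max\{T(Z;\ell),\zeta\},\qquad\ell'=\ell+t\nu,\qquad\mu=\varepsilon\tau/\ell'\ge\mu_{\min}.
\]
By \eqref{eq:D}, $D(\mu)\le\ell+\ell'/\varepsilon$. So \eqref{eq:uniform} gives
\[
  \max\{t\,d(\mu),H(\mu)\}\le(1+O(\varepsilon))\,\ell'/\varepsilon.
\]
By \eqref{eq:costs}, the shape in \eqref{eq:shape} costs at most
\[
  m\bigl(H(\mu)+t\,d(\mu)+1+t\bigr)=O(m\ell'/\varepsilon)=O\bigl((c+(n+m)\nu)/\varepsilon\bigr).
\]
Its surrogate error is at most $\mu H(\mu)\le(1+O(\varepsilon))\tau$. If $T(Z;\ell)>0$, then $\tau=T(Z;\ell)\le\underline F(c)$. If $T(Z;\ell)=0$, the surrogate error is at most $2\zeta$, and so it is zero. In both cases it is at most $(1+O(\varepsilon))\underline F(c)$, which proves \eqref{eq:dslr}.

\end{document}
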